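# Stochastic and Online Gradient Descent for Pairwise Learning with Arbitrary Pairing Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A gradient step in pairwise learning needs two instances, so an algorithm must choose which earlier instances accompany the newest one. Yang, Lei, Wang, Yang and Ying (2021) analyzed the rule that picks the immediate predecessor and asked what happens for an arbitrary earlier instance. We bound the excess risk for every data-independent pairing rule and every convex Lipschitz loss, without smoothness and without dependence on the dimension. We prove lower bounds that match up to logarithmic factors for every order-preserving rule and for every buffer policy, whatever its eviction strategy. In particular, a nondecreasing rule $t\mapsto\pi(t)$ attains the rate $O(1/\sqrt T)$ at all horizons if and only if
$$\sum_j|\{t\le T:\pi(t)=j\}|^2=O(T)\quad\text{and}\quad\sum_{t\le T}(t-\pi(t))^2=O(T^2).$$
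As a special case, the offline algorithm of Yang et al. needs only $O(n)$ steps on nonsmooth problems, instead of $O(n^2)$. The main tool is a decoupling lemma that averages the iterates over a random, shrinking set of instances.

## 1 Introduction

Ranking, AUC maximization and metric learning evaluate a model $w$ through a loss $f(w;z,z')$ on two instances. The goal is to make the population risk $F(w)=\mathbb E f(w;Z,Z')$ small, where $Z,Z'$ are independent draws from an unknown distribution $\rho$. A sample of size $n$ contains about $n^2$ pairs, so stochastic and online gradient descent (SGD and OGD) visit only some of them.

The design question is which pairs to visit. Early algorithms pair the newest instance with the whole history or with a buffer [2, 3, 4]. Yang et al. [1] showed that the immediate predecessor is enough. For convex Lipschitz losses, their Theorem 1 bounds the excess risk of $T$ offline steps of size $\eta$ by
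$$O\Big(\frac1{\eta T}+\eta\sqrt T+\frac{\eta T}n\Big).\tag{1}$$
This reaches $O(1/\sqrt n)$ only when $T\gtrsim n^2$. They remove the middle term for smooth losses and in the online setting. Their conclusion asks whether the results survive when the partner is an arbitrary earlier instance.

The difficulty is that the current model depends on the partner. If the partner arrived $k$ steps ago, the argument of [1] rewinds the model by $k$ steps at a cost of $\eta k$. Nonsmooth stability [9] lowers this to $\eta\sqrt k$. Neither gives the optimal rate when $k$ grows. We show that the true cost for the averaged model is $\eta(1+k/\sqrt T)$, as one case of a result on general rules. Our contributions are the following.

- **Upper bounds for every rule.** We bound the excess risk in terms of how often instances are reused and how long they are kept. The bound holds online, and offline for $T+1\le n/2$. For the algorithm of [1], it replaces $\eta\sqrt T$ in (1) by $\eta$ in this range, so $T\asymp n$ steps suffice.
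- **Matching lower bounds.** Up to logarithmic factors, we determine the worst-case risk of every order-preserving rule and every buffer policy. For smooth losses we do so for all rules. For order-preserving rules we obtain a necessary and sufficient condition for the optimal rate.
- **A decoupling lemma.** We control the dependence between the model and its partners on average over the run, even when the algorithm is far from stable.

Section 2 covers background and Section 3 defines the algorithms. Section 4 states the results, Section 5 applies them to standard rules, and Section 6 concludes. Proofs appear in the Appendix.

## 2 Motivating Examples and Related Work

### 2.1 Motivating Examples

**AUC maximization.** The hinge surrogate $(1-w^\top(x-x'))_+\mathbb I_{[y=1,y'=-1]}$ is convex and nonsmooth. Streaming implementations keep past instances in a buffer, maintained by a first-in-first-out (FIFO) policy or by reservoir sampling.

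**Metric learning.** Learning a Mahalanobis distance with a hinge loss is also convex and nonsmooth. If comparison instances come from a queue or a periodically refreshed cache, partners appear in their order of arrival, but with irregular delays and repetitions.

### 2.2 Related Work

Wang et al. [3] and Kar et al. [2] analyzed buffered algorithms using covering numbers and Rademacher complexity. Their bounds contain a term of order $1/\sqrt s$ for buffer size $s$ and depend on the complexity of the loss class. Yang et al. [1] observed that their argument gives $O(\sqrt{s/T})$ for a FIFO buffer. Related work treats kernel methods with limited memory [5], independently sampled pairs [6], Markov sampling [7], and empirical risk minimization over sampled pairs [8]. The rate $1/\sqrt n$ with linear cost was already available from other algorithms, such as one pass over disjoint pairs or iterative localization [1, 6]. Our results concern the plain gradient method under a prescribed rule.

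Stability bounds for SGD are due to Hardt et al. [10] in the smooth case and Bassily et al. [9] in the nonsmooth case. Nikolakakis et al. [11] cover arbitrary batch schedules for smooth losses. Our Theorem 2 is a routine application of these techniques.

Nonsmooth gradient methods can overfit [13, 14, 15], and Vansover-Hager et al. [16] showed that a second pass of SGD is enough. Our hard instance borrows two ideas from this literature: penalizing directions that the sample fails to penalize [12, 13], and recording the sample in the iterate [14, 15, 16].

Our offline reduction uses the nonnegativity of Bregman divergences at the population minimizer, as do Carmon et al. [17]. The decoupling lemma is related in spirit to comparison with a data-independent trajectory [18] and to reducing correlations by revealing random coordinates [19].

## 3 Algorithms for Pairwise Learning

Let $\mathcal W$ be a closed convex subset of a Euclidean space, and write $[T]=\{1,\dots,T\}$. Intervals of steps are sets of integers. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $\tilde\Theta$ also hides powers of $\log T$.

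A *pairing rule* is an array $a_{tj}\ge0$, $0\le j<t\le T$, with $\sum_j a_{tj}=1$ for each $t$. It is fixed independently of the data. We set $a_{tj}=0$ for $j\ge t$.

> **Algorithm 1: Gradient Descent with a Pairing Rule**
>
> **Inputs:** a rule $(a_{tj})$, a step size $\eta$, a point $w_0\in\mathcal W$, and a stream $z_0,\dots,z_T$.
>
> **For** $t=1,\dots,T$, set
> $$w_t=\Pi_{\mathcal W}\Big(w_{t-1}-\eta\sum_{j<t}\hat a_{tj}\nabla f(w_{t-1};z_t,z_j)\Big).$$
> **Output:** $\bar w_T=\frac1T\sum_{t=1}^Tw_{t-1}$.

Here $\nabla f$ is a fixed measurable choice of subgradient. In the averaged version, $\hat a_{tj}=a_{tj}$. In the sampled version, one partner $j_t$ is drawn independently from $(a_{tj})_j$, and $\hat a_{tj}=\mathbb I_{[j=j_t]}$. All results hold for both versions.

**Online Learning Setting.** The stream is i.i.d. from $\rho$.

**Offline Learning (Finite-Sum) Setting.** An i.i.d. sample $S=(Z_1,\dots,Z_n)$ is given, and $z_t=Z_{i_t}$ for independent uniform indices $i_t\in[n]$.

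We single out two families of rules.

- An *order-preserving rule* has $a_{tj}=\mathbb I_{[j=\pi(t)]}$ with $\pi$ nondecreasing. The algorithms of [1] use $\pi(t)=t-1$.
- A *buffer policy* has $a_{tj}=\mathbb I_{[j\in B_t]}/|B_t|$, where $B_1=\{0\}$, $B_{t+1}\subseteq B_t\cup\{t\}$, and $|B_t|$ is nondecreasing. Admissions and evictions are otherwise arbitrary.

**Reuse.** For a set $I$ of steps, define the loads and their sum of squares by
$$d_j(I)=\sum_{t\in I}a_{tj},\qquad Q(I)=\sum_j d_j(I)^2,\qquad Q=Q([T]).$$
Reuse at the very end of the run affects few iterates. For $T\ge2$, our lower bound therefore uses
$$Q^\circ=\max\{Q((b,b+m]):b\ge0,\ b+2m\le T\}.$$

**Age.** Let $\tau_t=t-\min\{j:a_{t'j}>0\text{ for some }t'\ge t\}$ be the age of the oldest instance still needed at step $t$. Write $\|\tau\|_2=(\sum_t\tau_t^2)^{1/2}$. An order-preserving rule has $\tau_t=t-\pi(t)$.

**Staleness.** Let $e(I)=\sum_{t,j\in I}a_{tj}$ be the weight of the pairs lying inside $I$. Define
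$$\Lambda=\max\Big\{\sum_k\gamma_k|I_k|^2:\ \sum_k\gamma_k^2|I_k|\le1,\ \ \gamma_k\,e(I_k)\le1\text{ for all }k\Big\},$$
where the maximum is over disjoint nonempty intervals $I_k\subseteq[T]$ and numbers $\gamma_k\ge0$. Thus $\Lambda$ is large when long intervals contain few complete pairs.

**Remark 1.** The first $m$ steps spread load $m$ over at most $m$ instances, so $m\le Q([m])\le m^2$. In particular, $Q^\circ\ge Q([\lfloor T/2\rfloor])\ge T/3$. Repeated halving covers $[T-1]$ by $O(\log T)$ intervals allowed in $Q^\circ$, and $\sqrt{Q(\cdot)}$ is subadditive. Hence
$$Q^\circ\le Q\lesssim Q^\circ\log^2T.$$
Also $T\le\Lambda\le T^{3/2}$. The first inequality follows by taking $I_1=[T]$ and $\gamma_1=1/T$, and the second follows from Cauchy–Schwarz.

## 4 Generalization Analysis

### 4.1 Excess Generalization Error

**Assumption 1.** The loss is nonnegative on $\mathcal W$. The risk $F$ is finite and has a minimizer $w^*$ in $\mathcal W$ with $\|w_0-w^*\|\le D$. We use the following conditions on the ambient space.

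- **(A1)** Every $f(\cdot;z,z')$ is convex and $G$-Lipschitz.
- **(A2)** Every $f(\cdot;z,z')$ has an $L$-Lipschitz gradient.

As in Theorem 1 of [1], the diameter of $\mathcal W$ is unrestricted and $f$ need not be symmetric.

**Theorem 1 (Nonsmooth Problems).** *Let (A1) hold. In the online setting, and in the offline setting with $T+1\le n/2$, every $\eta>0$ satisfies*
$$\mathbb E F(\bar w_T)-F(w^*)\lesssim\frac{D^2}{\eta T}+\frac{\eta G^2\kappa}T,$$
*where*

*(a) $\kappa=Q+\|\tau\|_2$ for every pairing rule;*

*(b) $\kappa=(Q+\Lambda)\log(2T)$ for every buffer policy.*

*The choice $\eta=D/(G\sqrt\kappa)$ gives excess risk $O(GD\sqrt\kappa/T)$.*

**Remark 2.** For $\pi(t)=t-1$ we have $Q=T$ and $\|\tau\|_2=\sqrt T$. The output in [1] shifts the average by one index, which moves it by at most $\eta G$. That algorithm therefore has excess risk $O(GD/\sqrt n)$ after $T=\lfloor n/2\rfloor-1$ steps, without smoothness. At this value of $T$, bound (1) gives at best $n^{-1/4}$.

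The next result covers smooth losses and longer runs. For $Q=T$ it recovers Theorems 1 and 2 of [1].

**Theorem 2 (Smooth Problems and Long Runs).** *Let (A1) hold. For every rule and all $T,n$, the offline algorithm satisfies*
$$\mathbb E F(\bar w_T)-F(w^*)\lesssim\frac{D^2}{\eta T}+\eta G^2\Big(\frac QT+\frac Tn+\sqrt T\Big).$$
*The term $\sqrt T$ can be dropped if (A2) holds and $\eta\le2/L$. The same statements hold online without the term $T/n$.*

Fix a rule and a setting. Let $\mathcal E(\eta)$ be the supremum of the expected excess risk over all problems satisfying (A1) with constants $G,D$. The supremum includes the dimension and the choice of subgradient. Put $\mathcal E^*=\inf_\eta\mathcal E(\eta)$.

**Theorem 3 (Lower Bounds).** *For every rule, every $T\ge2$ and every $\eta>0$, online or offline with any $n$,*
$$\mathcal E(\eta)\gtrsim\min\Big\{GD,\frac{D^2}{\eta T}\Big\}+\frac{\eta G^2(Q^\circ+\Lambda)}T.$$
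*The bound without $\Lambda$ holds already for one-dimensional affine losses. Every order-preserving rule satisfies $\Lambda\gtrsim\|\tau\|_2$.*

**Corollary 4.** *Let $T\ge2$, and consider the settings of Theorem 1.*

*(a) Every order-preserving rule satisfies*
$$\frac{GD}T\sqrt{Q^\circ+\|\tau\|_2}\ \lesssim\ \mathcal E^*\ \lesssim\ \frac{GD}T\sqrt{Q+\|\tau\|_2}.$$
*A nondecreasing $\pi$ defined for all $t$ has $\mathcal E^*=O(GD/\sqrt T)$ at all horizons if and only if $Q=O(T)$ and $\|\tau\|_2=O(T)$.*

*(b) Every buffer policy satisfies $\mathcal E^*=\tilde\Theta(GD\sqrt{Q+\Lambda}/T)$.*

*(c) Suppose the supremum is restricted to losses satisfying (A2), where $LD\le2G\sqrt Q$. Then every rule satisfies $\mathcal E^*=\tilde\Theta(GD\sqrt Q/T)$.*

### 4.2 Decoupling and Generalization Errors

In the rest of this section and in the Appendix we take $\eta=G=1$. To recover the general case, measure $w$ in units of $\eta G$ and $f$ in units of $\eta G^2$.

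We work in the online setting. Let $\zeta_t$ consist of $z_t$ and, in the sampled version, the draw $j_t$. These variables are independent. Let $\mathcal F_t=\sigma(\zeta_0,\dots,\zeta_t)$. Step $0$ is idle, with $w_{-1}=w_0$ and $\mathcal F_{-1}$ trivial. Define
$$h_j(w)=\mathbb E_Z f(w;Z,z_j),\qquad\ell_{tj}=\mathbb E h_j(w_{t-1}),\qquad\Gamma=T\,\mathbb E F(\bar w_T)-\sum_{t,j}a_{tj}\ell_{tj}.$$
Then $\Gamma/T$ is the gap between the risk of the output and the average loss incurred during the run.

**Lemma 5 (Decoupling).** *Let (A1) hold. Let $I=[r,r']\subseteq[0,T]$ and $d_j=d_j(I)$. Below, $t$ ranges over $I$, and $j$ ranges over the elements of $I$ with $d_j>0$. Let $\theta_{tj}\in[0,1]$ be nonincreasing in $t$, and set*
$$M=2|I|+4\sum_{t,j}\theta_{tj}a_{tj}d_j.$$
*There exist independent auxiliary randomness $R$, vectors $u_t\in\mathcal W$ determined by $\mathcal F_{t-1}$ and $R$, and numbers $\delta_{tj},\sigma_{tj}\ge0$ such that*

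*(a) $\mathbb E[w_{t-1}-u_t\mid\mathcal F_{r-1},R]=0$ and $\mathbb E\|w_{t-1}-u_t\|^2\le M$;*

*(b) $|\ell_{tj}-\mathbb E F(u_t)-\delta_{tj}|\le2\sigma_{tj}$;*

*(c) $\sum_{t,j}a_{tj}\delta_{tj}\le M/2$ and $\sum_{t,j}\theta_{tj}a_{tj}\sigma_{tj}^2/d_j\le4M$.*

**Remark 3.** The vector $u_t$ is the average of $w_{t-1}$ over a random set of hidden instances, which are revealed as the run proceeds. Using a hidden partner can increase the conditional variance of the model by an amount linear in $\sigma_{tj}$. Revealing that partner decreases the variance by $\sigma_{tj}^2$. Since variance is nonnegative, the $\sigma_{tj}$ must be small on average, however old the partners are.

**Theorem 6.** *Under (A1), $\Gamma\lesssim\kappa$ in both cases (a) and (b) of Theorem 1.*

### 4.3 Optimization Error

Only the standard subgradient inequality is needed. For bounded, $\mathcal F_{t-1}$-measurable $u\in\mathcal W$, convexity and nonexpansiveness of the projection give
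$$\mathbb E\|w_t-u\|^2\le\mathbb E\|w_{t-1}-u\|^2+1-2\sum_{j<t}a_{tj}\,\mathbb E[h_j(w_{t-1})-h_j(u)].\tag{2}$$
Take $u$ deterministic and sum over $t$. Theorem 6 and $\kappa\gtrsim T$ yield, for a universal constant $C$,
$$T\,\mathbb E[F(\bar w_T)-F(u)]+\tfrac12\mathbb E\|w_T-u\|^2\le\tfrac12\|w_0-u\|^2+C\kappa.\tag{3}$$

## 5 Application: Delays and Buffering Strategies

**Corollary 7.** *In the settings of Theorem 1, the following rates hold for $1\le k,s\le T$.*

| Pairing rule | $\mathcal E^*/(GD)$ |
|---|---|
| Fixed partner, $\pi(t)=0$ | $\Theta(1)$ |
| Delay $k$, $\pi(t)=\max\{t-k,\lfloor t/2\rfloor\}$ | $\Theta(T^{-1/2}+k^{1/2}T^{-3/4})$ |
| FIFO buffer of size $s\le\sqrt T$ | $\Theta(T^{-1/2})$ |
| FIFO buffer of size $s\ge\sqrt T$ | $\tilde\Theta(s^{1/4}T^{-5/8})$ |
| All previous instances | $\tilde\Theta(T^{-3/8})$ |
| Reservoir of size $s$ | $\tilde\Theta(s^{-1/2}+T^{-3/8})$ |

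*In the last row, $\mathcal E^*$ is computed for each realized sequence of buffers and then averaged.*

**Remark 4.** A fixed partner, the example suggested in [1], does not learn in the worst case. Delays and FIFO buffers of size up to $\sqrt T$ cost only a constant factor. Pairing with the whole history is polynomially worse than pairing with the predecessor. The last fact is consistent with [2, 3], whose bounds depend on the complexity of the loss class.

## 6 Conclusion

We have bounded the excess risk of pairwise gradient descent under every data-independent rule. For order-preserving rules and buffer policies, reuse and staleness determine the worst-case risk up to logarithmic factors.

Some gaps remain. The quantities $Q$ and $Q^\circ$ can differ when reuse is concentrated near the end of the run, and the buffer bound contains a logarithm. Outside the two families, we do not claim that the nonsmooth bounds match. The lower bound involving $\Lambda$ uses exponential dimension and a particular choice of subgradient. We have not treated high-probability bounds or data-dependent rules.

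## A Proofs of Generalization Error (Lemma 5 and Theorem 6)

**Proof of Lemma 5.** For a set $J$, let $\mathbb E_J$ integrate out $(\zeta_j)_{j\in J}$. By independence, these operators are orthogonal projections on vector-valued $L^2$, and $\mathbb E_J\mathbb E_{J'}=\mathbb E_{J\cup J'}$.

Set
$$p_{tj}=\frac{\theta_{tj}}{d_j}\sum_{t'=t}^{r'}a_{t'j},\qquad p_{r'+1,j}=0.$$
Since $\theta_{tj}$ is nonincreasing in $t$,
$$p_{tj}\le\theta_{tj},\qquad p_{tj}-p_{t+1,j}\ge\theta_{tj}a_{tj}/d_j.\tag{4}$$
Let $R=(R_j)$ consist of independent uniform variables on $(0,1)$, and put $J_t=\{j:R_j\le p_{tj}\}$. These sets decrease with $t$. Define
$$u_t=\mathbb E_{J_t}w_{t-1},\qquad u^+_{tj}=\mathbb E_{J_t\setminus\{j\}}w_{t-1},\qquad u^-_{tj}=\mathbb E_{J_t\cup\{j\}}w_{t-1},$$
$$\sigma_{tj}^2=\mathbb E\|u^+_{tj}-u^-_{tj}\|^2,\qquad\delta_{tj}=\ell_{tj}-\mathbb E h_j(u^+_{tj}).$$
All three vectors lie in $\mathcal W$. The vectors $u^\pm_{tj}$ do not depend on $R_j$. Moreover, $u_t=u^-_{tj}$ if $j\in J_t$, and $u_t=u^+_{tj}$ otherwise.

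Conditional Jensen gives $\delta_{tj}\ge0$. Since $u^-_{tj}$ is independent of $z_j$, we have $\mathbb E h_j(u^-_{tj})=\mathbb E F(u^-_{tj})$. Two applications of the Lipschitz property now prove (b). The first part of (a) holds because $J_t\subseteq I$.

Put $\Psi_t=\mathbb E\|w_{t-1}-\mathbb E_{J_t}w_{t-1}\|^2$ for $r\le t\le r'+1$, so that $\Psi_r=0$. Given $R$, the operator $N_t=\mathbb E_{J_{t+1}}-\mathbb E_{J_t}$ is an orthogonal projection. Pythagoras and $\mathbb E_{J_t}u_t=u_t$ give
$$\Psi_{t+1}+\mathbb E\|N_tw_t\|^2=\mathbb E\|w_t-\mathbb E_{J_t}w_t\|^2\le\mathbb E\|w_t-u_t\|^2.\tag{5}$$

For $j\in J_t\setminus J_{t+1}$, the projections $(\mathrm{Id}-\mathbb E_{\{j\}})\mathbb E_{J_t\setminus\{j\}}$ are mutually orthogonal, and their ranges lie in that of $N_t$. They send $w_{t-1}$ to $u^+_{tj}-u^-_{tj}$. The event $j\in J_t\setminus J_{t+1}$ depends only on $R_j$. Hence $\|w_t-w_{t-1}\|\le1$, Bessel's inequality and (4) imply
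$$\mathbb E\|N_tw_t\|^2\ge\tfrac12\mathbb E\|N_tw_{t-1}\|^2-1\ge\frac12\sum_j\frac{\theta_{tj}a_{tj}}{d_j}\sigma_{tj}^2-1.\tag{6}$$

Apply (2), conditionally on $R$, to the right side of (5). A partner $j<r$ satisfies $\mathbb E[h_j(w_{t-1})-h_j(u_t)]\ge0$ by Jensen. A partner $j\in I$ satisfies
$$\mathbb E[h_j(w_{t-1})-h_j(u_t)]=\delta_{tj}+p_{tj}\,\mathbb E[h_j(u^+_{tj})-h_j(u^-_{tj})]\ge\delta_{tj}-\theta_{tj}\sigma_{tj}.$$
Combine these bounds with (6) and $2\sigma_{tj}\le\sigma_{tj}^2/(4d_j)+4d_j$. This gives
$$\Psi_{t+1}+\frac14\sum_j\frac{\theta_{tj}a_{tj}}{d_j}\sigma_{tj}^2+2\sum_ja_{tj}\delta_{tj}\le\Psi_t+2+4\sum_j\theta_{tj}a_{tj}d_j.$$
Summing over $t$ proves (c), and the partial sums prove $\Psi_t\le M$. ∎

We will apply the lemma several times, with independent auxiliary variables, and use two further facts. First, $\sum_kQ(I_k)\le Q$ for disjoint sets $I_k$. Second, convexity and the Lipschitz property give, for any $u_1,\dots,u_T\in\mathcal W$,
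$$T\,F(\bar w_T)\le\sum_tF(u_t)+\Big\|\sum_t(w_{t-1}-u_t)\Big\|.\tag{7}$$

**Proof of Theorem 6, case (a).** The sequence $t-\tau_t$ is nondecreasing, and $t-\tau_t\le t-1$. Set $t_{-1}=-1$, $t_0=0$ and
$$t_k=\max\{t\le T:t-\tau_t\le t_{k-1}\},$$
stopping when $t_k=T$. The nonempty blocks $H_k=(t_{k-1},t_k]$, $k\ge1$, partition $[T]$. Let $H_0=\{0\}$.

For $t\in H_k$ with $k\ge1$, the definition gives
$$t_{k-2}<t-\tau_t\le t_{k-1}.\tag{8}$$
Thus every partner at such a step lies in $I_k=H_{k-1}\cup H_k$. Also $\tau_t\ge t-t_{k-1}$, so $\sum_{k\ge1}|H_k|^3\le3\|\tau\|_2^2$.

Apply Lemma 5 to $I_k$ with the constant $\theta=\min\{1,|I_k|/Q(I_k)\}$. Then $M\le6|I_k|$. Keep the vectors $u_t$ for $t\in H_k$. Parts (b) and (c) and Cauchy–Schwarz give
$$\sum_{t\in H_k}\Big(\mathbb E F(u_t)-\sum_ja_{tj}\ell_{tj}\Big)\le2\sum_{t,j\in I_k}a_{tj}\sigma_{tj}\le2\sqrt{\frac{24|I_k|\,Q(I_k)}{\theta}}\le10\big(|I_k|+Q(I_k)\big).$$
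The intervals $I_k$ of each parity are disjoint, so these bounds sum to $O(T+Q)=O(Q)$.

Let $X_k=\sum_{t\in H_k}(w_{t-1}-u_t)$. Given the auxiliary variables, $X_k$ is $\mathcal F_{t_k}$-measurable and has conditional mean zero given $\mathcal F_{t_{k-2}}$. The $X_k$ of each parity are therefore orthogonal, and
$$\mathbb E\Big\|\sum_kX_k\Big\|^2\le2\sum_k\mathbb E\|X_k\|^2\le12\sum_k|H_k|^2|I_k|\lesssim\sum_{k\ge1}|H_k|^3\lesssim\|\tau\|_2^2.$$
Inequality (7) completes the proof. ∎

**Proof of Theorem 6, case (b).** We compare the training losses on successively younger parts of the buffer.

*Step 1: a tree of intervals.* Consider dyadic intervals $K=(b,b+m]$, where $m<2T$ is a power of two, $m$ divides $b$, and $0\le b<T$. Write $m_K=m$ and define
$$K^-=(b-m,b],\qquad K^+=K^-\cup K,\qquad\mu_K(t)=\sum_{j>b-m}a_{tj},\qquad q_K=\mu_K(b+1).$$
Steps and indices outside $[0,T]$ are omitted throughout. An old instance never re-enters the buffer, and the buffer never shrinks. Hence $\mu_K(t)$ is nondecreasing in $t$. If $b=0$, then $q_K=1$.

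Fix $m$. The intervals $K^-$ with $b>0$ are disjoint subsets of $[T]$, and $e(K^-)\le mq_K$. We claim that
$$Y:=\sum_{K:\,m_K=m,\ b>0}\min\{m/q_K,\ m^3/\Lambda\}\le\Lambda.\tag{9}$$
The weights $\gamma_K=\min\{1/(mq_K),m/\Lambda\}$ satisfy $\gamma_Ke(K^-)\le1$, $\sum\gamma_Km^2=Y$ and $\sum\gamma_K^2m\le Y/\Lambda$. If $Y>\Lambda$, multiplying them by $\sqrt{\Lambda/Y}$ gives feasible weights in the definition of $\Lambda$ with value $\sqrt{Y\Lambda}>\Lambda$. This is a contradiction, so (9) holds.

Call $K$ *good* if $b=0$ or $m^2q_K\ge\Lambda$. Start from the largest dyadic interval, which contains $[T]$. Split a node whenever its length is at least two and all its children meeting $[T]$ are good.

Every node of the resulting tree is good, and the leaves partition $[T]$. Each leaf has length one or has a child that is not good. By (9) and $\Lambda\ge T$, for every $m$,
$$\sum_{\text{nodes of length }m}\frac m{q_K}\lesssim\Lambda,\qquad\sum_{\text{leaves of length }m}m^3\lesssim\Lambda^2,\qquad\sum_{\text{nodes of length }m}Q(K^+)\le2Q.\tag{10}$$
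The last bound holds because alternate intervals $K^+$ are disjoint.

*Step 2: comparing a node with its child.* For a node $K$ and $t\in K$, let
$$\ell_K(t)=\frac1{\mu_K(t)}\sum_{j\in K^+}a_{tj}\ell_{tj}.$$
Let $P$ be a node, and let $K$ be either $P$ or a child of $P$ in the tree. We show that Lemma 5 can be applied to $P^+$ so that $M\le12m_P$ and
$$\sum_{t\in K}[\mathbb E F(u_t)-\ell_P(t)]\lesssim\frac{m_P}{q_P}+Q(P^+),\qquad\sum_{t\in K}[\ell_K(t)-\mathbb E F(u_t)]\lesssim\frac{m_K}{q_K}+Q(P^+).\tag{11}$$

Write $d_j=d_j(P^+)$, $U=12Q(P^+)$ and $\nu_K(t)=\max\{\mu_K(t),q_K\}$. We first prove
$$\sum_{t,j\in K^+}\frac{a_{tj}d_j}{\nu_K(t)}\le U.\tag{12}$$
If $q_K\ge1/2$, the left side is at most $2Q(P^+)$.

Otherwise $K=(b,b+m]$ has $b\ge m$, and more than half of $B_{b+1}$ has index at most $b-m$. Those instances were in the buffer throughout $K^-$. Each therefore has load at least
$$\lambda:=\sum_{t\in K^-}\frac1{|B_t|}\ge\frac m{|B_{b+1}|}.$$
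It follows that $Q(P^+)\ge|B_{b+1}|\lambda^2/2\ge m\lambda/2$. On the other hand, $P$ ends by time $b+2m$ and $|B_t|$ is nondecreasing, so $d_j\le3\lambda$ for $j\in K^+$. The left side of (12) is thus at most $6m\lambda\le U$.

Now define
$$\theta^K_{tj}=\min\Big\{1,\frac{m_P}{U\nu_K(t)}\Big\}\quad\text{if }j\in K^+\text{ and }t\le\max K,$$
and $\theta^K_{tj}=0$ otherwise. This is nonincreasing in $t$. Apply Lemma 5 with $\theta=\max\{\theta^P,\theta^K\}$. Inequality (12), used for $P$ and for $K$, gives $M\le4m_P+8m_P$.

For $t\in K$ we have $\nu_K(t)=\mu_K(t)$. For $j\in K^+$ it follows that $1/(\mu_K(t)\theta_{tj})\le1/q_K+U/m_P$. Cauchy–Schwarz, Lemma 5(c) and (12) give
$$\sum_{t\in K,\,j\in K^+}\frac{a_{tj}\sigma_{tj}}{\mu_K(t)}\le\sqrt{48m_P\,U\Big(\frac1{q_K}+\frac U{m_P}\Big)}\le7\Big(\frac{m_P}{q_K}+U\Big).$$
The same estimate holds with $P$ in place of $K$. In addition,
$$\sum_{t\in K,\,j\in K^+}\frac{a_{tj}\delta_{tj}}{\mu_K(t)}\le\frac{6m_P}{q_K}.$$
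Lemma 5(b), together with $\delta_{tj}\ge0$ and $m_P\le2m_K$, now proves (11).

*Step 3: summation.* For each parent $P$ and child $K$, add the two inequalities in (11). This eliminates $u_t$ and bounds $\sum_{t\in K}[\ell_K(t)-\ell_P(t)]$. For each leaf $P$, use the first inequality with $K=P$ and keep the resulting $u_t$, $t\in P$.

At the root, $\ell_P(t)=\sum_ja_{tj}\ell_{tj}$. Telescoping down the tree and using (10) at each of the $O(\log(2T))$ lengths gives
$$\sum_t\mathbb E F(u_t)-\sum_{t,j}a_{tj}\ell_{tj}\lesssim(Q+\Lambda)\log(2T).$$

For a leaf $P$, let $X_P=\sum_{t\in P}(w_{t-1}-u_t)$. Lemma 5(a) gives $\mathbb E\|X_P\|^2\le12m_P^3$. As in case (a), nonadjacent leaves of the same length have orthogonal $X_P$. By (10), the sum of $X_P$ over the leaves of one length has $L^2$ norm $O(\Lambda)$. Summing over the lengths and applying (7) finishes the proof. ∎

## B Proofs of Excess Generalization Error (Theorems 1 and 2)

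**Proof of Theorem 1.** The online statement is (3) with $u=w^*$.

For the offline statement, we use the following fact [20]. For an integrable family of finite convex functions on a Euclidean space, every subgradient of the expectation is the expectation of a measurable selection of subgradients. By first-order optimality, there is thus a selection $g(z,z')\in\partial f(w^*;z,z')$ whose mean $\bar g$ satisfies $\langle\bar g,w-w^*\rangle\ge0$ on $\mathcal W$.

Put $\xi=g-\bar g$ and
$$\Delta(w;z,z')=f(w;z,z')-f(w^*;z,z')-\langle\xi(z,z'),w-w^*\rangle.$$
On $\mathcal W$ this function is nonnegative, and its population mean is $F(w)-F(w^*)$. Let $V$, $\xi_S$ and $\Delta_S$ be the averages of $f$, $\xi$ and $\Delta$ over all $n^2$ ordered pairs from $S$, including the diagonal. Then
$$0\le\Delta_S(w)=V(w)-V(w^*)-\langle\xi_S,w-w^*\rangle.\tag{13}$$
In the expansion of $\mathbb E\|\xi_S\|^2$, terms with four distinct indices vanish. The remaining terms form a fraction at most $6/n$, and $\|\xi\|\le2$. Hence $\mathbb E\|\xi_S\|^2\le24/n$.

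At least $n/2\ge2$ sample indices are never drawn, and they form at least $n^2/8$ ordered pairs of distinct indices. Given the drawn indices, the corresponding instances are i.i.d. and independent of $\bar w_T$. Discarding all other terms of $\Delta_S$ gives
$$\mathbb E[F(\bar w_T)-F(w^*)]\le8\,\mathbb E\Delta_S(\bar w_T).\tag{14}$$

Given $S$, the stream is i.i.d. from the empirical distribution, whose population risk is $V$. Thus (3) holds conditionally, with $V$ in place of $F$. It also holds at every horizon $t\le T$ with the same $\kappa$, because truncating a rule cannot increase $Q$, $\|\tau\|_2$ or $\Lambda$.

Let $\varrho^2=\max_{t\le T}\mathbb E[\|w_t-w^*\|^2\mid S]$. By (13), $\mathbb E[V(\bar w_t)-V(w^*)\mid S]\ge-\|\xi_S\|\varrho$. Inequality (3) therefore yields
$$\varrho^2\le D^2+2C\kappa+2T\|\xi_S\|\varrho,\qquad\text{so}\qquad\varrho^2\lesssim D^2+\kappa+T^2\|\xi_S\|^2.$$
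Use (3) and (13) once more, together with $\|\xi_S\|\varrho\le\varrho^2/T+T\|\xi_S\|^2$. We obtain
$$\mathbb E\Delta_S(\bar w_T)\lesssim\frac{D^2+\kappa}T+\frac Tn.$$
Since $T/n\le1\lesssim\kappa/T$, the result follows from (14). ∎

**Proof of Theorem 2.** Fix $j<t$ and condition on all indices and partner draws. Suppose $i_t\ne i_j$. Replace $Z_{i_t}$ and $Z_{i_j}$ by independent copies, and denote the resulting iterates by $w'$. Then
$$\mathbb E f(w'_{t-1};Z_{i_t},Z_{i_j})=\mathbb E F(w_{t-1}).$$

For $k<t$, let $c_k$ be the weight at step $k$ of pairs containing sample index $i_t$ or $i_j$. Put $\epsilon_k=\|w_k-w_k'\|$. Monotonicity of subgradients on the unchanged pairs gives
$$\epsilon_k^2\le\epsilon_{k-1}^2+4c_k\epsilon_{k-1}+4,\qquad\text{so}\qquad\max_{k<t}\epsilon_k\le4\sum_{k<t}c_k+2\sqrt T.$$
A gradient step of size at most $2/L$ on a convex $L$-smooth function is nonexpansive [10]. In the smooth case we therefore have $\epsilon_k\le\epsilon_{k-1}+2c_k$, and the term $2\sqrt T$ disappears.

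Any stream position other than $j$ and $t$ draws one of these two indices with probability at most $2/n$. Removing the conditioning, we get $\mathbb E\sum_{k<t}c_k\le1+d_j([T])+4T/n$. The event $i_t=i_j$ has probability $1/n$, and $\|w_{t-1}-w^*\|\le D+T$ always. Consequently,
$$\mathbb E[F(w_{t-1})-F(w^*)]\le\mathbb E[f(w_{t-1};z_t,z_j)-f(w^*;z_t,z_j)]+O\Big(1+d_j([T])+\frac{D+T}n+\sqrt T\Big).$$

Multiply by $a_{tj}/T$ and sum over $t,j$. The usual subgradient inequality bounds the total of the first terms on the right by $(D^2+T)/(2T)$. Also $\sum_{t,j}a_{tj}d_j([T])=Q\ge T$ and $D/n\le D^2/T+T/n^2$. Convexity of $F$ gives the result. The online proof is the same with $i_t=t$, in which case no collisions occur. ∎

## C Proofs of Lower Bounds (Theorem 3 and Corollary 4)

**Proof of Theorem 3.** We give one instance for each term.

*Optimization.* Take the real interval $\mathcal W=[0,D]$, with $w_0=D$ and $f=\beta w$, where $\beta=\min\{1,D/(2T)\}$. All iterates are at least $D/2$. The excess risk is at least $\beta D/2\gtrsim\min\{D,D^2/T\}$.

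*Reuse.* Let $(b,b+m]$ attain $Q^\circ$, and put $\beta=\sqrt{Q^\circ}/(16m)\le1$. Let the instances be uniform signs. On the real interval $\mathcal W=[0,T]$, take $w_0=0$ and
$$f(w;z,z')=T+\tfrac12(\beta-z')w.$$
Then $w^*=0$. No update exceeds the upper endpoint, so projection can only increase an iterate. For $b+m\le t<b+2m$,
$$w_t\ge\tfrac12(Y_t-2\beta m)_+,\qquad Y_t=\sum_{t'=b+1}^t\sum_j\hat a_{t'j}z_j.$$

Khintchine's inequality states that $\mathbb E|\sum_ic_i\varepsilon_i|\ge\|c\|_2/\sqrt3$ for independent uniform signs $\varepsilon_i$. Apply it conditionally on the indices and partner draws. Offline collisions merge nonnegative coefficients, which cannot decrease their Euclidean norm. By Jensen, the expected norm of the coefficients is at least $\sqrt{Q^\circ}$.

Since $Y_t$ is symmetric, $\mathbb E(Y_t)_+\ge\sqrt{Q^\circ}/4$, and so $\mathbb E w_t\ge\sqrt{Q^\circ}/16$. These $m$ iterates all enter $\bar w_T$. Therefore
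$$\mathcal E\ge\frac\beta2\cdot\frac mT\cdot\frac{\sqrt{Q^\circ}}{16}=\frac{Q^\circ}{512T}\ge\frac1{1536}.\tag{15}$$

*Staleness.* Let $(I_k,\gamma_k)$ attain $\Lambda$. Put $c_r=\gamma_k$ for $r\in I_k$, and $c_r=0$ for all other $r\in[T]$. Then $\sum_rc_r^2\le1$.

Let $\rho$ be uniform on $\mathcal Z=[2T+2]$. The model has two coordinates $x_v,y_v$ for each word $v\in\bigcup_{r=1}^T\mathcal Z^{r+1}$. Let $\mathcal W$ be the whole space, let $w_0=0$, and define
$$f(w;z,z')=\frac12\max_v(-x_v-y_v)_++\frac14\sum_{r=1}^Tc_r\max_{v\in\mathcal Z^{r+1}:\,z'\notin v}(x_v)_+.$$
Here $z'\notin v$ means that $z'$ is not a letter of $v$. This loss is convex and nonnegative, and its Lipschitz constant is at most $1/\sqrt2+1/4<1$. It vanishes at $0$, so we may take $w^*=0$.

We choose subgradients as follows. For each maximum in the second term, use a maximizing coordinate if the maximum is positive, and use zero otherwise.

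For the first term, define a word $v'$. If $w=0$, let $v'=(z',z)$. If the support of $y$ has a unique longest word $v$, of length at most $T$, let $v'=(v,z)$. Whenever $v'$ is defined and $-x_{v'}-y_{v'}=\max_v(-x_v-y_v)_+$, use the gradient of $-(x_{v'}+y_{v'})/2$. Elsewhere use any measurable selection. The resulting subgradient depends only on $(w,z,z')$.

Write $v_r=(z_0,\dots,z_r)$. We claim that after step $t$, only the coordinates of $v_1,\dots,v_t$ can be nonzero, and for $r\le t$,
$$y_{v_r}=\frac12,\qquad x_{v_r}\ge\max\Big\{-\frac{c_r}4,\ \frac12-\frac{c_r}4\sum_{t'\le t}\sum_{j>r}\hat a_{t'j}\Big\}.\tag{16}$$
Suppose this holds before step $t$. Then the first term of $f$ is zero, and $v'=v_t$ for every partner. The step therefore sets both coordinates of $v_t$ to $1/2$. For $r<t$, the second term reduces $x_{v_r}$ only while it is positive, and by at most $c_r/4$ per step. Only partners with $z_j\notin v_r$ contribute, and these have $j>r$. This proves (16) for every stream, online or offline.

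If $r\le t$ both lie in $I_k$, the double sum in (16) has expectation at most $e(I_k)$. Thus $\mathbb E x_{v_r}\ge1/4$ at time $t$. At least $|I_k|(|I_k|-1)/2$ such pairs $(r,t)$ have $t<T$. At all other times, $x_{v_r}\ge-c_r/4$.

A fresh instance avoids any given word with probability at least $1/2$. Hence $F(w)\ge\frac18\sum_rc_rx_{v_r}$ for every $w$, and
$$\mathbb E F(\bar w_T)\ge\frac18\Big(\frac1{8T}\sum_k\gamma_k(|I_k|^2-|I_k|)-\frac14\sum_rc_r^2\Big)\ge\frac\Lambda{64T}-\frac3{64}.$$
Together with (15), this gives $\mathcal E\gtrsim\Lambda/T$.

*Order-preserving rules.* Use the blocks $H_k$ of Appendix A. By (8), $\pi(t)\le t_{k-1}$ on $H_k$, so $e(H_k)=0$. Taking $\gamma_k$ proportional to $|H_k|$ shows that $\Lambda^2\ge\sum_{k\ge1}|H_k|^3$. Inequality (8) also gives $\tau_t\le|H_{k-1}|+|H_k|$ on $H_k$. Hence $\|\tau\|_2^2\lesssim\sum_{k\ge1}|H_k|^3\le\Lambda^2$. ∎

**Proof of Corollary 4.** Optimize the step size in Theorems 1–3, using Remark 1 and $Q^\circ+\Lambda\le2T^2$. In (c), the assumed bound on $L$ makes the optimizing step size admissible in Theorem 2. For necessity in (a), the optimal rate forces $Q^\circ+\|\tau\|_2=O(T)$ at every horizon. The value of $Q^\circ$ at horizon $2T$ is at least the value of $Q$ at horizon $T$, so $Q=O(T)$. ∎

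## D Proof of the Rates for Delays and Buffers (Corollary 7)

**Single partners.** For a fixed partner, $Q\asymp Q^\circ\asymp T^2$ and $\|\tau\|_2\le T^{3/2}$. For delay $k$, all loads are at most three, so $Q\asymp Q^\circ\asymp T$. Also $\tau_t=\min\{k,\lceil t/2\rceil\}$, so $\|\tau\|_2\asymp k\sqrt T$. Corollary 4(a) gives both rows.

**FIFO.** Here $B_t$ holds the $\min\{t,s\}$ latest indices. The load of $j$ is at most $2+(\log\frac s{j+1})_+$, so $Q\asymp T$. Since $\|\tau\|_2\le s\sqrt T$, Theorems 1(a) and 3 settle the case $s\le\sqrt T$.

For general $s$, we show that $\Lambda\asymp T+s^{1/2}T^{3/4}$. An interval $I$ of length $m\ge2$ has $e(I)\gtrsim\min\{m,m^2/s\}$. Every feasible weight therefore satisfies $\gamma m^2\lesssim\max\{m,s\}$, which also holds for $m=1$. It follows that $\gamma m^2\lesssim m+m\sqrt{s\gamma}$. Hölder's inequality gives $\sum_k|I_k|\sqrt{\gamma_k}\le T^{3/4}$, which proves the upper bound.

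Conversely, an interval of length $m$ in $(T/2,T]$ has $e(I)\le m^2/s$. Take $\Theta(T/m)$ disjoint such intervals, with $m\asymp s^{1/2}T^{1/4}$ and $\gamma\asymp T^{-1/2}$. This gives $\Lambda\gtrsim s^{1/2}T^{3/4}$. Corollary 4(b) now applies. Pairing with all previous instances is the case $s=T$.

**Reservoir sampling.** Each $B_t$ is a uniformly random subset of $\{0,\dots,t-1\}$ of size $\min\{t,s\}$. All loads are at most $T/s+1+\log s$, so $Q\lesssim T^2/s+T\log T$.

A hypergeometric variable $X$ satisfies $\mathbb P(X\le\mathbb E X/2)\le e^{-\mathbb E X/8}$ [21]. By a union bound, the following holds with probability at least $1-1/T$. For all $t$ and all $i$ with $24(T/s)\log T\le i\le t$, the $i$ latest indices carry weight at least $i/(2T)$ at step $t$.

On this event, intervals of length $m\ge m_1:=100(T/s)\log T$ have $e(I)\gtrsim m^2/T$. By the FIFO calculation, they contribute $O(T^{5/4})$ to $\Lambda$. Shorter intervals contribute at most $m_1\sqrt T\lesssim T^2/s$. Since $\Lambda\le T^{3/2}$ always, we obtain $\mathbb E[Q+\Lambda]\lesssim T^2/s+T^{5/4}$.

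For the lower bound, put $m=\lfloor T/2\rfloor$. By symmetry, with probability at least $1/2$, at least half of $B_m$ has index at most $(m-1)/2$. Each such index has load at least $m/(2|B_m|)$ in $[m]$, so $Q^\circ\ge m^2/(8s)$.

Finally, take $\Theta(T^{1/4})$ disjoint intervals of length $\Theta(T^{3/4})$ in $(T/2,T]$. Each has $\mathbb E\,e(I)\lesssim\sqrt T$. By Markov's inequality, with probability at least $1/2$, at least half of them have $e(I)\lesssim\sqrt T$. On that event, weights $\gamma\asymp T^{-1/2}$ give $\Lambda\gtrsim T^{5/4}$. Averaging the bounds of Theorems 1(b) and 3 over the buffers proves the last row. ∎
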